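# A short proof of the bound for critical points of one-dimensional Gaussian mixtures with a common variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that a sum of $n$ Gaussians on the real line, with distinct means and a common variance, has at most $2n-1$ critical points. The proof consists of Rolle's theorem and one identity: a product of $2n-1$ commuting first-order operators takes the derivative of the sum to a non-zero multiple of a single Gaussian. It streamlines the classical argument by exponential polynomials, and needs no statement about such polynomials.

## 1 Introduction

Fix $\sigma>0$ and real numbers $\mu_1<\dots<\mu_n$, where $n\ge1$. Up to a constant factor, which plays no role here, the *Gaussian mixture* with these means and with variance $\sigma^2$ is

$$f_\sigma=g_1+\dots+g_n,\qquad g_i(x)=\exp\left(-\frac{(x-\mu_i)^2}{2\sigma^2}\right).$$

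By a *critical point* we mean any real zero of $f_\sigma'$, degenerate or not. Doan and Novikov [DN] studied the following question.

**Problem 1.** Given $n$, how many critical points can $f_\sigma$ have?

Their answer is the theorem that we reprove.

**Theorem 1.** *The mixture $f_\sigma$ has at most $2n-1$ critical points, whatever the common variance $\sigma^2>0$ and the means $\mu_1<\dots<\mu_n$.*

The argument of [DN] treats small $\sigma$ by asymptotic analysis, and reaches all $\sigma$ through the heat equation, transversality and a perturbation of degenerate zeroes. For local maxima, monotonicity of their number in $\sigma$ goes back to Silverman [S], and the bound $n$ appears in [CW].

The simplest earlier proof known to us, and the closest to ours, goes through a classical estimate [PS, Part V, Problem 75]. For distinct real $\lambda_i$ and non-zero real polynomials $p_i$, the function $\sum p_i(x)e^{\lambda_ix}$ has fewer than $\sum(\deg p_i+1)$ real zeroes. Okuno and Kabata [OK, Lemmas 1 and 2] prove this estimate and apply it to three Gaussians, and their deduction works for every $n$. On this route one rewrites $f'_\sigma$ in terms of exponentials and generalises the statement to a class of functions closed under differentiation. One then inducts on the number of terms by Rolle's theorem, checking at each step that the surviving coefficients keep their degrees.

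We keep only the use of Rolle's theorem. The rewriting, the more general statement and the induction with its control of degrees are all replaced by identity (2) below, which concerns $f_\sigma$ alone.

What we gain over the classical proof is economy, and the underlying principle is not new. After conjugation by $e^{x^2/2\sigma^2}$, our operators become the constant-coefficient operators implicit in that induction. Applying Rolle's theorem along a product of first-order operators is a standard device, found in Pólya [P] and used recently in [BKLNZ], where Gaussian mixtures with unequal variances are also discussed. That Gaussians are eigenfunctions of $\sigma^2\frac{d}{dx}+x$ is familiar from the coherent states of the harmonic oscillator. No result from these sources is assumed below.

## 2 Small variance case

The proof of Theorem 1 does not depend on this section. We include it to show that the bound is attained, which completes the answer to Problem 1.

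**Proposition 1.** *For fixed distinct means and all sufficiently small $\sigma$, the mixture $f_\sigma$ has at least $2n-1$ critical points.*

*Proof.* Pick points $\gamma_0<\mu_1<\gamma_1<\dots<\mu_n<\gamma_n$. We always have $f_\sigma(\mu_i)\ge1$, whereas $f_\sigma(\gamma_j)\to0$ as $\sigma\to0$. So for small $\sigma$ the function $f_\sigma$ takes the value $1/2$ at $2n$ distinct points, and Rolle's theorem gives $2n-1$ critical points between them. □

## 3 General case

Now let $\sigma>0$ be arbitrary. For $i=1,\dots,n$, define an operator on smooth functions $u:\mathbb R\to\mathbb R$ by

$$D_iu=\sigma^2g_i\cdot\left(\frac{u}{g_i}\right)'=\sigma^2u'+(x-\mu_i)u. \tag{1}$$

The two expressions agree because $\sigma^2g_i'=-(x-\mu_i)g_i$. The proof has two steps:

1. Each $D_i$ loses at most one zero.
2. A product of $2n-1$ of these operators takes $f_\sigma'$ to a function with no zeroes.

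**Lemma 1.** *If a smooth function $u$ has at least $k+1$ distinct real zeroes, then $D_iu$ has at least $k$.*

*Proof.* Apply Rolle's theorem to $u/g_i$. □

**Proposition 2.** *With empty products equal to $1$ when $n=1$, we have*

$$D_n^2\cdots D_2^2\,D_1\,f_\sigma'=-\,g_1\prod_{i=2}^n(\mu_1-\mu_i)^2. \tag{2}$$

*Proof.* The first and the second expression in (1) give, respectively,

$$D_i\,g_i'=-g_i,\qquad D_i\,g_j=(\mu_j-\mu_i)\,g_j.$$

In particular $D_i^2g_i'=0$. The operators $D_i$ differ from one another by constants, so they commute. Hence the product in (2) kills $g_2',\dots,g_n'$. As for the remaining term $g_1'$, the operator $D_1$ takes it to $-g_1$, and each $D_i^2$ then multiplies the result by $(\mu_1-\mu_i)^2$. □

*Proof of Theorem 1.* If $f'_\sigma$ had $2n$ distinct zeroes, then by Lemma 1, applied $2n-1$ times, the left-hand side of (2) would have a zero. The right-hand side is negative everywhere. □

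**Remark.** The same proof covers weighted sums $w_1g_1+\dots+w_ng_n$ with non-zero real weights and a common variance. The right-hand side of (2) is multiplied by $w_1$, and so still has no zeroes.
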